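# Pure exploration in linear bandits with random features: exact complexity and the value of sub-optimal arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear bandit, an arm known to be sub-optimal can still be worth pulling, and on specially constructed features the saving is unbounded. We ask how large the saving is for typical features. For $K$ arms drawn uniformly from the unit sphere of $\mathbb R^d$, with $d<K\le e^{o(d)}$, we determine the asymptotically optimal sample complexity of best arm identification up to a factor $1+o(1)$. The formula involves only $d$, $K$ and the gaps, and it holds for all parameters simultaneously. Its value lies between $3/4$ and $1$ times the complexity of the ordinary bandit formed by the $d+1$ best arms. Consequently, pulling arms that have been ruled out saves at most a quarter of the samples, and this fraction is sharp. We also show that on these features the greedy version of LinGapE is optimal up to a universal constant.

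## 1 Introduction

In the *multi-armed bandit* (MAB) problem (Robbins, 1952), an agent learns about $K$ reward distributions by sampling them one at a time. *Best arm identification* with fixed confidence (Even-Dar et al., 2006) asks for the arm of largest mean, with error probability at most $\delta$. Its difficulty can be read from the gaps $\Delta_1\le\Delta_2\le\cdots$ between the best mean and the others: for small $\delta$, it takes on the order of $\sum_k\Delta_k^{-2}\log(1/\delta)$ samples.

In the *linear bandit* (LB) problem, the mean of an arm is the inner product of a known feature in $\mathbb R^d$ with an unknown parameter. The optimal sample complexity is asymptotic to $2H^*\log(1/\delta)$, where $H^*$ is the value of a design problem involving all the features (Soare et al., 2014; Fiez et al., 2019; Jedra and Proutiere, 2020; Degenne et al., 2020). This characterization is exact but implicit.

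One reason is that the arms worth pulling need not be the arms being compared. Xu et al. (2018) illustrate this with the features $(1,0)^\top$, $(1,0.01)^\top$ and $(0,1)^\top$. The third arm measures the gap between the first two $40{,}000$ times more efficiently than those two arms do. For this reason they criticize BayesGap (Hoffman et al., 2014), which abandons an arm once it is ruled out, and their algorithm LinGapE may pull any arm. They prove that one version of it is optimal up to a constant when there is a single near-optimal competitor.

The example relies on nearly parallel features. Experiments, however, often draw the features uniformly from a sphere (Tao et al., 2018; Zaki et al., 2019). To our knowledge, it has not been asked what $H^*$ is for such features, or how much the sub-optimal arms contribute to it.

Existing bounds in terms of gaps do not answer this. Soare et al. (2014) give $H^*\le4d/\Delta_1^2$. Tao et al. (2018) obtain an upper bound of order $\sum_{k\le d}\Delta_k^{-2}$, and Yang and Tan (2022) give a fixed-budget analogue. These are matched by lower bounds only on features constructed to imitate the MAB problem.

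Our contribution is an exact answer. Put $m_*=K-\sqrt{K(K-d)}$, which lies between $d/2$ and $d$. For random features, and for every parameter at which no single gap dominates, we prove

$$H^*=(1+o(1))\,\min_{c\ge0}\Big\{2m_*c+\sum_k\frac{(1-c\Delta_k^2)_+^2}{\Delta_k^2}\Big\}.\tag{1}$$

One more scalar variable extends the formula to all parameters. It follows that sampling arms which have been ruled out improves the complexity by at most a factor $4/3$. When $m$ competitors share a small gap, the improvement begins at $m=m_*$. We also prove two upper bounds for arbitrary features. One gives the bound of Tao et al. (2018) a sharp constant, and the other shows that greedy LinGapE attains its order.

## 2 Problem formulation

There are $K>d$ arms whose features span $\mathbb R^d$. Pulling the arm with feature $x$ returns $x^\top\theta$ plus independent $\mathcal N(0,1)$ noise. We only consider parameters $\theta$ with a unique best arm. Given $\theta$, we number the arms $0,1,\dots,K-1$ by decreasing mean and write

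$$y_k=x_k-x_0,\qquad \Delta_k=-y_k^\top\theta,\qquad 0=\Delta_0<\Delta_1\le\dots\le\Delta_{K-1}.$$

An *allocation* is a vector $n\in[0,\infty)^K$. Its size is $|n|=\sum_kn_k$ and its design matrix is $A_n=\sum_kn_kx_kx_k^\top$. For a positive semi-definite $A$, let $\|y\|_{A^{-1}}^2$ be the least $C$ with $yy^\top\preceq CA$, or $\infty$ if there is none. This equals $y^\top A^{-1}y$ when $A$ is invertible.

We call $n$ *sufficient* if $\|y_k\|_{A_n^{-1}}\le\Delta_k$ for every $k\ge1$, and set

$$H^*(\theta)=\min\{|n|:\ n\text{ is sufficient}\}=\min_{|p|=1}\max_{k\ge1}\frac{\|y_k\|^2_{A_p^{-1}}}{\Delta_k^2}.$$

The stopping time $\tau$ of any algorithm that errs with probability at most $\delta$ at every parameter satisfies $\liminf_{\delta\to0}\mathbb E[\tau]/\log(1/\delta)\ge2H^*(\theta)$. Equality is attainable (Jedra and Proutiere, 2020; Degenne et al., 2020).

By *random features* we mean $K=K(d)$ independent uniform points on the unit sphere, where $\log K=o(d)$. An event holds *with high probability* (w.h.p.) if its probability over the features tends to one as $d\to\infty$. The limit $\delta\to0$ is thus taken first. The parameter, and with it the numbering of the arms, may be chosen after the features are drawn.

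## 3 Confidence Bounds

The width of a confidence interval for $y^\top\theta$ is proportional to $\|y\|_{A^{-1}}$. For any features, the Cauchy–Schwarz inequality gives

$$\|x_k\|^2_{A_n^{-1}}\le\frac1{n_k},\qquad \|y_k\|^2_{A_n^{-1}}\le\frac1{n_0}+\frac1{n_k}.\tag{2}$$

These bounds ignore what the other arms reveal about arm $k$. For random features, this information amounts to a number of free samples, which is the same for almost every arm.

For $\lambda>0$, let $A_n^\lambda=\lambda I+A_n$, and let $s(n,\lambda)$ be the unique positive solution of

$$\Gamma_{n,\lambda}(s):=\sum_k\frac{n_k}{n_k+s}+\frac{\lambda d}{s}=d.\tag{3}$$

Since $\Gamma_{n,\lambda}$ is decreasing, $\Gamma_{n,\lambda}(s)\ge d$ implies $s(n,\lambda)\ge s$.

**Theorem 1.** *Fix $M\ge1$ and $\eta>0$. Random features w.h.p. have the following property. For every $\lambda\in[1/M,M]$ and every allocation with $|n|\le Md$, all but at most $\eta d$ arms satisfy*

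$$\Big|\,\|x_k\|^{-2}_{(A_n^\lambda)^{-1}}-n_k-s(n,\lambda)\Big|\le\eta.$$

The proof is in Appendix B.1. For one allocation chosen independently of the features, (3) is the equation of Marchenko and Pastur (1967), and the corresponding formula for a single vector is the effective interference formula of Tse and Hanly (1999). That case is not enough here, because the allocation depends on the gaps and the gaps depend on the features. Theorem 1 covers all allocations at once, with $o(d)$ exceptional arms even when $K$ is far larger than $d$.

## 4 Arm Selection Strategies

Suppose that arms are pulled in proportion to a sufficient allocation $n$. To first order, arm $k$ is ruled out after a fraction $\|y_k\|^2_{A_n^{-1}}/\Delta_k^2$ of the run. We call a sufficient allocation *tight* if

$$n_k>0\ \Longrightarrow\ \|y_k\|_{A_n^{-1}}=\Delta_k\qquad(k\ge1).$$

A tight allocation therefore never samples an arm that has been ruled out. Let $H_{\rm tight}(\theta)$ be the infimum of the sizes of tight allocations. We measure the value of sub-optimal arms by $H_{\rm tight}/H^*$.

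For $0\le v<\Delta_1^2$, put $h_k(v)=1/(\Delta_k^2-v)$. By (2), this many samples of arm $k$ suffice when the best arm receives $1/v$. The exact complexity of the MAB problem on arms $0,\dots,m$ is

$$H_{\rm MAB}(m)=\min_{0<v<\Delta_1^2}\Big\{\frac1v+\sum_{k=1}^mh_k(v)\Big\}.$$

We set $H_{\rm MAB}(0)=0$ and $H_{\rm top}=H_{\rm MAB}(d)$. Taking $v=\Delta_1^2/2$ for the upper bound, we have

$$\sum_{k=1}^d\Delta_k^{-2}\le H_{\rm top}\le4\sum_{k=1}^d\Delta_k^{-2}.\tag{4}$$

**Theorem 2.** *For all features and all $\theta$, we have $H^*\le H_{\rm tight}\le H_{\rm top}$. For $K=d+1$ and any prescribed gaps, some instance has $H^*=H_{\rm top}$.*

The proof is in Appendix B.2. In particular, the bound $4d/\Delta_1^2$ improves to $(1+\sqrt d)^2/\Delta_1^2$.

Theorem 1 suggests a better strategy for random features. Suppose arm $k$ requires precision $h_k$, and neglect $\lambda$. We should then minimize $|n|$ subject to $n_k+s\ge h_k$ and $\sum_kn_k/(n_k+s)=d$. This leads to the allocation

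$$n_k=(h_k-c)_++\frac{cm_*}{K},\qquad\text{where}\quad\sum_{k\ge1}\Big(1-\frac c{h_k}\Big)_+=m_*\quad\text{and}\quad h_0=0.\tag{5}$$

The second term is spread evenly over all arms, however poor they are. Appendix A shows that the size of (5) is

$$\begin{aligned}G(h)&=\max\Big\{\sum_{k\ge1}h_k(2a_k-a_k^2):\ 0\le a_k\le1,\ \sum_ka_k\le m_*\Big\}\\&=\min_{c\ge0}\Big\{2m_*c+\sum_{k\ge1}\frac{(h_k-c)_+^2}{h_k}\Big\}.\end{aligned}\tag{6}$$

Section 6 confirms that this value cannot be improved.

## 5 LinGapE Algorithm

We recall the algorithm of Xu et al. (2018) with accuracy $\varepsilon=0$. It is given $\lambda>0$ and a bound $S\ge\|\theta\|$, and it starts with one pull of every arm. After $t$ pulls, let $A_t$ be the regularized design matrix and $\hat\theta_t$ the ridge estimator. Define

$$\begin{gathered}\hat\Delta_t(j,i)=(x_j-x_i)^\top\hat\theta_t,\qquad\beta_t(i,j)=C_t(\delta)\,\|x_i-x_j\|_{A_t^{-1}},\\ C_t(\delta)=\sqrt{2\log\big(\det(A_t/\lambda)^{1/2}/\delta\big)}+\lambda^{1/2}S.\end{gathered}$$

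Let $i_t$ maximize $x_i^\top\hat\theta_t$. Let $j_t$ maximize $\hat\Delta_t(j,i_t)+\beta_t(i_t,j)$, and call the maximum $B(t)$. If $B(t)\le0$, the algorithm returns $i_t$. Otherwise it puts $y=x_{i_t}-x_{j_t}$ and pulls an arm by one of two rules.

- The *ratio rule* tracks proportions given by the minimum $\ell_1$-norm representation of $y$ in terms of the features.
- The *greedy rule* minimizes $y^\top(A_t+x_ax_a^\top)^{-1}y$ over the arms $a$.

Xu et al. (2018) bound the sample complexity of the ratio rule and plot experiments with the greedy rule. Zaki et al. (2019) analyze the greedy rule on instances with two or three arms. The bounds of Réda et al. (2021), for other rules, are sums over all $K$ arms.

**Theorem 3.** *There is a universal constant $c_0$ such that, for all features and all $\theta$, LinGapE with the greedy rule satisfies*

$$\lim_{\delta\to0}\mathbb P\Big[\tau\le c_0\log\frac1\delta\sum_{k=1}^d\Delta_k^{-2}\Big]=1.$$

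*The same holds if the greedy choice is restricted to $a\in\{i_t,j_t\}$.*

The proof is in Appendix B.3.

## 6 Sample Complexity

### 6.1 Sample Complexity for Random Features

Adding the samples of the best arm to (6) gives

$$H_{\rm rand}(\theta)=\min_{0<v<\Delta_1^2}\Big\{\frac1v+G\big(h(v)\big)\Big\},$$

which depends only on $d$, $K$ and the gaps. The following is our main result.

**Theorem 4.** *For random features,*

$$\sup_\theta\Big|\frac{H^*(\theta)}{H_{\rm rand}(\theta)}-1\Big|\longrightarrow0\quad\text{in probability as }d\to\infty.$$

The proof is in Appendix D. If $\Delta_1^{-2}=o(\sum_{k\le d}\Delta_k^{-2})$, we may let $v/\Delta_1^2$ tend to zero slowly, and the theorem becomes (1).

Put $\kappa=1-(1-m_*/d)^2$. This number is at least $3/4$, and it tends to $3/4$ when $K/d\to\infty$.

**Corollary 1.** *Random features w.h.p. satisfy the following.*

1. *For every $\theta$, we have $(\kappa-o(1))H_{\rm top}\le H^*\le H_{\rm tight}\le H_{\rm top}$.*
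2. *The largest gain from pulling arms that have been ruled out is $\sup_\theta H_{\rm tight}/H^*=1/\kappa+o(1)\le4/3+o(1)$.*
3. *For every $\theta$, both algorithms of Theorem 3 stop within $2c_0H^*\log(1/\delta)$ rounds, with probability tending to one as $\delta\to0$.*

### 6.2 Discussion on Problem Complexity

It is instructive to evaluate the complexity measures of Xu et al. (2018) on random features. By Lemma 3 in Appendix C, w.h.p. $|x_i^\top x_j|\le1/4$ for all $i\ne j$. The vector $u=(x_i-x_j)/(1-x_i^\top x_j)$ then satisfies $u^\top x_i=1$, $u^\top x_j=-1$, and $|u^\top x_k|<1$ for every other $k$. Hence $x_i-x_j$ is its own unique minimum $\ell_1$-norm representation. This is an elementary case of the neighborliness of random polytopes (Donoho and Tanner, 2005).

The ratio rule therefore only ever pulls $i_t$ or $j_t$, although it was designed to do otherwise. The upper measure $H_0$ of Xu et al. is of order $\sum_{k=1}^{K-1}\Delta_k^{-2}$, and their lower measure $H_{\rm oracle}$ is of order $\Delta_1^{-2}$. The first keeps all the terms of the sum and the second keeps one. Corollary 1 shows that the correct number is $d$. It also shows that random features are, within a factor $4/3$, as hard as any features with the same gaps.

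Some restriction on $K$ is necessary. For fixed $\alpha\in(0,1)$ and $K\ge e^{C(\alpha)d}$, the features w.h.p. form an $\alpha$-net of the sphere. Their convex hull then contains the ball of radius $1-\alpha$ and has edges of length at most $2\alpha$. Every edge thus has a representation of $\ell_1$-norm at most $2\alpha/(1-\alpha)$, and the effect described in Section 1 reappears.

## 7 Example

We now locate the point at which sub-optimal arms start to help. Almost surely, the convex hull of random features is a simplicial polytope and any $d$ features are linearly independent. Take a face with vertices $x_0,\dots,x_m$, where $1\le m\le d-1$, and a parameter $\theta_0$ whose maximizers are exactly these vertices. Choose $\vartheta$ with $\vartheta^\top x_0=1$ and $\vartheta^\top x_k=0$ for $1\le k\le m$.

At the parameter $\theta_0+\Delta\vartheta$ with $\Delta>0$ small, there are $m$ competitors with gap $\Delta$. All other gaps stay bounded away from zero.

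**Proposition 1.** *As $\Delta\to0$, we have $\Delta^2H_{\rm tight}\to(1+\sqrt m)^2$ and $\Delta^2H_{\rm rand}\to(1+\sqrt{g(m)})^2$, where*

$$g(m)=\begin{cases}m&(m\le m_*),\\ 2m_*-m_*^2/m&(m>m_*).\end{cases}$$

The proof is in Appendix E. For $K\gg d$, Theorem 4 now shows that the clearly sub-optimal arms are useless to first order while $m\le d/2$. For larger $m$ they reduce the complexity from $m/\Delta^2$ to $(d-d^2/(4m))/\Delta^2$, to leading order. The saving reaches one quarter at $m=d-1$.

The threshold can be written as $d/K=2(m/K)-(m/K)^2$. The same curve is the large-block limit of the phase transition for block-sparse recovery by $\ell_{2,1}$ minimization (Donoho et al., 2013).

## 8 Conclusions

For random features, the optimal complexity of pure exploration is an explicit function of the gaps, and it is within $4/3$ of the worst case. The large savings that motivate pulling sub-optimal arms require structured features or exponentially many arms. It remains open to find the formula when $\log K$ is proportional to $d$, to treat moderate $\delta$, and to determine the best constant in Theorem 3.

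## A Derivation of the Allocation (5)

We use $2m_*-m_*^2/K=d$ and $d/2<m_*<d$ throughout. The first line of (6) defines $G$ on all nonnegative vectors. It shows that $G$ is monotone, subadditive and positively homogeneous, with $G(h)\le\sum_kh_k$.

**Lemma 1.** *Let $h_1\ge\dots\ge h_{K-1}>0$.*

*(a) The two expressions in (6) agree, and the minimizer $c$ is positive and solves the equation in (5).*

*(b) We have $\kappa\sum_{k=1}^dh_k\le G(h)\le\sum_{k=1}^dh_k$ and $G(h)\ge\frac dK\sum_kh_k$.*

*(c) With $s=c(1-m_*/K)$, the allocation (5) satisfies $n_k+s=\max(h_k,c)$, $\sum_kn_k/(n_k+s)=d$ and $|n|=G(h)$.*

*Proof.* (a) Attach the Lagrange multiplier $2c$ to the constraint $\sum a_k\le m_*$, and use

$$\max_{0\le a\le1}\{h(2a-a^2)-2ca\}=(h-c)_+^2/h.$$

The dual objective has derivative $2m_*-2\sum_k(1-c/h_k)_+$, which is negative at $c=0$.

(b) For the lower bounds, take $a_k=m_*/d$ on $1\le k\le d$, or $a_k=m_*/K$ on all $k$. For the upper bound, let $m=\sum a_k\le m_*$. The numbers $2a_k-a_k^2$ lie in $[0,1]$, and their sum is at most $2m-m^2/K\le d$.

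(c) The first identity is immediate. Summing over all $K$ arms, $\sum_kc/\max(h_k,c)=K-m_*$. Hence

$$\sum_k\frac{n_k}{n_k+s}=K-\frac{(K-m_*)^2}K=d.$$

Finally, $\sum_k(h_k-c)_+^2/h_k=\sum_k(h_k-c)_+-cm_*$, which gives $G(h)=|n|$. ∎

## B Proofs of Theorems 1–3

### B.1 Proof of Theorem 1

We use two known results.

- *Concentration* (Ledoux, 2001). Let $X\in\mathbb R^{d\times r}$ have independent uniform unit columns, and let $f$ be 1-Lipschitz in the Frobenius norm. Then $\mathbb P[f(X)>\mathbb Ef(X)+t]\le e^{-(d-2)t^2/2}$.
- *Sparsification* (Batson et al., 2012). For any $z_1,\dots,z_N\in\mathbb R^d$ and $\gamma\in(0,1)$, there are weights $w_i\ge0$, of which $O(d/\gamma^2)$ are nonzero, with $(1-\gamma)\sum z_iz_i^\top\preceq\sum w_iz_iz_i^\top\preceq(1+\gamma)\sum z_iz_i^\top$.

Let $\gamma>0$ be a small constant and $r=\lfloor\gamma^4d/2\rfloor$. The constants in $O(\gamma)$ and $O(\gamma d)$ below depend only on $M$. The idea is to leave out $r$ arms at once, which makes the failure probability small enough for a union bound over allocations.

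**Step 1: one matrix.** Fix $0\preceq R\preceq I$, put $\nu=\operatorname{tr}R/d$, and let

$$f(X)=\big\|(X^\top RX)^{1/2}-\sqrt\nu\,I\big\|_F.$$

This is the distance from the vector of singular values of $R^{1/2}X$ to a constant vector, so $f$ is 1-Lipschitz. Every entry of $X^\top RX-\nu I$ has mean zero and variance at most $2/d$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$,

$$\mathbb Ef^2\le\sqrt r\ \mathbb E\|X^\top RX-\nu I\|_F\le r\sqrt{2r/d}\le\gamma^2r.$$

Hence $f(X)\le2\gamma\sqrt r$, except with probability $e^{-(d-2)\gamma^2r/2}=e^{-\Omega(d^2)}$.

**Step 2: a union bound.** Consider all sets $E$ of $r$ arms and all matrices

$$\tilde A=\lambda'I+\sum_{k\in J}w_kx_kx_k^\top,\qquad J\cap E=\emptyset,\quad|J|=O(d/\gamma^2),$$

where $\lambda'\in[1/(2M),M]$ and $w_k\in[0,2Md]$ are multiples of $d^{-2}$. For fixed $\gamma$ and $M$, there are $e^{O(d\log K)}=e^{o(d^2)}$ choices of $(E,J,\lambda',w)$. For each choice, $\tilde A$ is independent of the matrix $X_E$ of the features in $E$.

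Apply Step 1 with $R=\lambda'\tilde A^{-1}$. Write $W=(X_E^\top\tilde A^{-1}X_E)^{1/2}$ and $\tilde\nu=\operatorname{tr}\tilde A^{-1}/d$. Then w.h.p., for every choice, some $k\in E$ satisfies

$$\big\|We_k-\sqrt{\tilde\nu}\,e_k\big\|\le2\gamma\sqrt{2M}.\tag{7}$$

The rest of the proof is deterministic on this event.

**Step 3: most arms gain equally.** Fix $n$ and $\lambda$, and put $A=A_n^\lambda$. The Sherman–Morrison formula gives

$$\|x_k\|_{A^{-1}}^{-2}=n_k+\sigma_k,\qquad\text{where}\quad\frac1{\sigma_k}=x_k^\top(A-n_kx_kx_k^\top)^{-1}x_k.$$

Note that $\sigma_k\ge\lambda$. Let $\hat s=d/\operatorname{tr}A^{-1}$. This is the harmonic mean of the eigenvalues of $A$, so it lies in $[\lambda,\lambda+M]$.

Take any set $E$ of $r$ arms that all have $n_k\le1/\gamma$, and let $A_{-E}$ be $A$ with their terms removed. Sparsify the remaining terms. By taking traces, the new weights sum to at most $2Md$. Rounding these weights and $\lambda$ down to the grid changes the matrix by $o(1)$ in norm. For large $d$ we obtain a matrix $\tilde A$ from Step 2 with

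$$(1-2\gamma)A_{-E}\preceq\tilde A\preceq(1+2\gamma)A_{-E}.$$

Also $0\le\operatorname{tr}A_{-E}^{-1}-\operatorname{tr}A^{-1}\le r/\lambda$, because the difference of the inverses has rank at most $r$. Therefore $\tilde\nu=1/\hat s+O(\gamma)$.

Let $k\in E$ satisfy (7). Write the polar decomposition $\tilde A^{-1/2}X_E=UW$ with $U^\top U=I$, and denote the columns of this matrix by $z_j$. Up to a factor $1+O(\gamma)$, the number $1/\sigma_k$ equals

$$V=z_k^\top\Big(I+\sum_{j\in E\setminus\{k\}}n_jz_jz_j^\top\Big)^{-1}z_k.$$

Dropping the sum bounds $V$ from above. The Cauchy–Schwarz inequality with the unit vector $Ue_k$ bounds it from below:

$$\frac{W_{kk}^2}{1+\gamma^{-1}\sum_{j\ne k}W_{kj}^2}\le V\le\|We_k\|^2.$$

By (7), both sides are $\tilde\nu+O(\gamma)$. Thus $|\sigma_k-\hat s|\le C_M\gamma$ for a constant $C_M$.

Every such set $E$ contains an arm satisfying this inequality, and at most $\gamma Md$ arms have $n_k>1/\gamma$. So at most $r+\gamma Md=O(\gamma d)$ arms violate it.

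**Step 4: identifying $\hat s$.** We have

$$d=\operatorname{tr}(A^{-1}A)=\sum_k\frac{n_k}{n_k+\sigma_k}+\frac{\lambda d}{\hat s}.$$

Replacing $\sigma_k$ by $\hat s$ changes the $k$-th term by at most $1$ for a violating arm, and by at most $n_kC_M\gamma/\lambda^2$ for any other arm. Hence $\Gamma_{n,\lambda}(\hat s)=d+O(\gamma d)$.

The root $s(n,\lambda)$ also lies in $[\lambda,\lambda+M]$. On this interval, $-\Gamma_{n,\lambda}'\ge\lambda d/(\lambda+M)^2$. Therefore $\hat s=s(n,\lambda)+O(\gamma)$, and a small enough $\gamma$ gives the theorem. ∎

### B.2 Proof of Theorem 2

Let $v$ attain $H_{\rm top}$ and fix $n_0=1/v$. For $\lambda>0$, consider the map of the box $\prod_{k\ge1}[0,h_k(v)]$ to itself that sends $n_k$ to

$$n_k+\|y_k\|^2_{(A_n^\lambda)^{-1}}-\Delta_k^2,\quad\text{truncated to }[0,h_k(v)].$$

It has a fixed point by Brouwer's theorem. At a fixed point, $\|y_k\|_{(A_n^\lambda)^{-1}}\le\Delta_k$ for every $k$. This follows from the fixed point equation if $n_k<h_k(v)$, and from (2) otherwise. Equality holds whenever $n_k>0$.

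Let $n$ be a limit of such fixed points as $\lambda\to0$. Then $y_ky_k^\top\preceq\Delta_k^2A_n$, so $n$ is sufficient. The range of $A_n$ contains $x_0$ and every $y_k$, so $A_n$ is invertible. By continuity, $n$ is tight.

We now bound its size, using the inner product $\langle x,x'\rangle=x^\top A_n^{-1}x'$. Put $\ell=\langle x_0,x_0\rangle/v\in[0,1]$ and $N=\sum_{k\ge1}n_k$. Then

$$\sum_{k\ge1}n_k\langle x_k,x_k\rangle=d-\ell,\qquad\sum_{k\ge1}n_k\langle x_k,x_0\rangle^2=v\ell(1-\ell).$$

Tightness and the Cauchy–Schwarz inequality give

$$\sum_{k\ge1}n_k\Delta_k^2=\sum_{k\ge1}n_k\langle y_k,y_k\rangle\le d-\ell+2\sqrt{\ell\cdot Nv(1-\ell)}+Nv\ell\le d+Nv.$$

The numbers $n_k/h_k(v)$ therefore lie in $[0,1]$ and sum to at most $d$. It follows that $N\le\sum_{k=1}^dh_k(v)$, and so $|n|\le H_{\rm top}$.

For the last claim, take $\alpha\in\mathbb R^d$ from Lemma 2(b) below with $m=d$. Let $x_0=-\alpha$ and $x_k=e_k$ for $1\le k\le d$. The vectors $y_k=e_k+\alpha$ are linearly independent, so some $\theta$ produces the prescribed gaps. Lemma 2(a) with $u_k=e_k$ and $\Lambda=1$ gives $H^*\ge H_{\rm top}$. ∎

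### B.3 Proof of Theorem 3

Abbasi-Yadkori et al. (2011, Theorem 2) prove that, with probability at least $1-\delta'$, we have $\|\hat\theta_t-\theta\|_{A_t}\le C_t(\delta')$ for all $t$.

Put $\ell=\log(1/\delta)$, $C=\sqrt{2\ell}$ and $\delta'=1/\ell$. For $t\le\ell^2$ we have $\log\det(A_t/\lambda)=O(\log\ell)$. Hence, for small $\delta$, $C\le C_t(\delta)\le2C$ and $C_t(\delta')\le C/2$. With probability at least $1-1/\ell$,

$$|\hat\Delta_t(j,i)-(\Delta_i-\Delta_j)|\le\tfrac12\beta_t(i,j)\qquad\text{for all }i,j\text{ and }t\le\ell^2.$$

Assume this event, and consider a round $K\le t\le\ell^2$ at which the algorithm does not stop. Write $\beta=\beta_t(i_t,j_t)$. The definitions of $i_t$, $j_t$ and $B(t)$ give $0<B(t)\le\beta$ and, for every $k$,

$$\Delta_{i_t}-\Delta_k+\tfrac12\beta_t(i_t,k)\le B(t)\le\Delta_{i_t}-\Delta_{j_t}+\tfrac32\beta.$$

Consequently

$$\Delta_{i_t}\le\beta,\qquad\Delta_{j_t}\le\tfrac52\beta,\qquad\beta_t(i_t,k)\le2(\beta+\Delta_k).\tag{8}$$

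For $\gamma$ an integer power of $2$, say that the round has *scale* $\gamma$ if $\gamma<\beta\le2\gamma$. In such a round, both $i_t$ and $j_t$ belong to $S_\gamma=\{k:\Delta_k\le5\gamma\}$. Let $t_0$ be the first round of scale $\gamma$. By (8) and the triangle inequality,

$$\|x_i-x_j\|_{A_{t_0}^{-1}}\le28\gamma/C\qquad(i,j\in S_\gamma).$$

Choose a basis $z_1,\dots,z_r$ of $\operatorname{span}\{y_k:k\in S_\gamma\}$ that is orthonormal for $A_{t_0}^{-1}$. Then $r\le|S_\gamma\cap\{1,\dots,d\}|$. The potential $\phi_t=\sum_l\|z_l\|^2_{A_t^{-1}}$ is nonincreasing and nonnegative, with $\phi_{t_0}=r$.

In a round of scale $\gamma$, let $y=x_{i_t}-x_{j_t}$ and $V=\|y\|^2_{A_t^{-1}}\ge\gamma^2/(4C^2)$. One of $x\in\{x_{i_t},x_{j_t}\}$ has $|y^\top A_t^{-1}x|\ge V/2$. Every arm has $\|x\|_{A_t^{-1}}\le1$, since it has been pulled. For either version of the greedy rule, the chosen feature $x$ therefore satisfies

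$$\phi_t-\phi_{t+1}=\frac{\sum_l(z_l^\top A_t^{-1}x)^2}{1+\|x\|^2_{A_t^{-1}}}\ge\frac1{\|y\|^2_{A_{t_0}^{-1}}}\cdot\frac{(y^\top A_t^{-1}x)^2}{1+\|x\|^2_{A_t^{-1}}}\ge\frac{C^2}{(28\gamma)^2}\cdot\frac{V^2}8.$$

The first inequality is Cauchy–Schwarz, applied to the expansion of $y$ in the basis. The right side is at least a universal multiple of $\gamma^2/C^2$, so there are $O(rC^2/\gamma^2)$ rounds of scale $\gamma$. Summing over scales, the number of rounds considered is

$$O\Big(C^2\sum_{k=1}^d\ \sum_{\gamma\ge\Delta_k/5}\gamma^{-2}\Big)=O\Big(\ell\sum_{k=1}^d\Delta_k^{-2}\Big),$$

with universal constants. For small $\delta$ this bound is below $\ell^2-K$, so the algorithm stops within that many rounds after initialization. The $K$ initial pulls are negligible as $\delta\to0$. ∎

## C Lemmas for the Proof of Theorem 4

The first lemma is deterministic. Part (a) is weak duality for the design problem.

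**Lemma 2.** *(a) If vectors $u_1,\dots,u_{K-1}$ satisfy $\sum_k(u_k^\top x_j)^2\le\Lambda$ for every arm $j$, then*

$$\Lambda H^*\ge\sum_k(u_k^\top y_k)^2/\Delta_k^2.$$

*(b) For $m\ge1$, there are $\alpha_1,\dots,\alpha_m>0$ with $\sum\alpha_k^2=1$ such that the numbers $(1+\alpha_k)^2/\Delta_k^2$ are nonincreasing in $k$ and sum to $H_{\rm MAB}(m)$.*

*Proof.* (a) A sufficient $n$ satisfies $(u_k^\top y_k)^2/\Delta_k^2\le u_k^\top A_nu_k$. Sum over $k$.

(b) The minimizing $v$ satisfies $\sum_{k\le m}h_k(v)^2=v^{-2}$. Put $\alpha_k=vh_k(v)$. Then $(1+\alpha_k)^2/\Delta_k^2=h_k(v)+vh_k(v)^2$. ∎

We call $\sum_k(u_k^\top x_j)^2$ the *load* on arm $j$.

**Lemma 3.** *Fix $\eta\in(0,1/16)$. Random features w.h.p. satisfy the following.*

*(a) For every $1\le m\le2\eta d$ and every sequence $z_0,\dots,z_m$ of distinct features, $\sum_{i=1}^m\|P_{i-1}z_i\|^2\le8\eta m$. Here $P_{i-1}$ is the orthogonal projection onto $\operatorname{span}(z_0,\dots,z_{i-1})$. In particular, $|x_i^\top x_j|\le\sqrt{8\eta}$ for $i\ne j$.*

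*(b) Every nonempty set $E$ of at most $\eta d$ arms is contained in a set $E'$ of at most $2\eta d$ arms such that $\|\Pi x_k\|^2\le16\eta$ for all $k\notin E'$. Here $\Pi$ projects onto the span of the features in $E'$.*

*Proof.* (a) Let $P$ be a fixed projection of rank at most $2\eta d$. Write a uniform unit vector as $x=\xi/\|\xi\|$ with $\xi$ standard Gaussian. Jensen's inequality, applied to the independent radius, gives

$$\mathbb E\,e^{d\|Px\|^2/4}\le\mathbb E\,e^{\|P\xi\|^2/4}\le2^{\eta d}.$$

By successive conditioning and Markov's inequality, a given sequence fails with probability at most $2^{\eta dm}e^{-2\eta dm}\le e^{-\eta dm}$. The union bound $\sum_{m\ge1}K^{m+1}e^{-\eta dm}$ tends to zero.

(b) Starting from $E$, repeatedly add an arm whose projection onto the current span has squared norm above $16\eta$. If $|E|$ arms were added, the resulting sequence would contradict (a) with $m=2|E|-1$. ∎

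## D Proof of Theorem 4

Both $H^*$ and $H_{\rm rand}$ are homogeneous in $\theta$, so we assume $\sum_{k=1}^d\Delta_k^{-2}=d$. By (4) and Lemma 1(b),

$$3d/4\le H_{\rm rand}\le H_{\rm top}\le4d.$$

Fix $\epsilon\in(0,1/6)$. It suffices to show that w.h.p. $|H^*-H_{\rm rand}|=O(\epsilon d)$ for all $\theta$, with a universal constant. We use Theorem 1 and Lemma 3 for finitely many values of their parameters, determined by $\epsilon$. None of the events involved depends on $\theta$.

### D.1 Upper Bound

Let $v$ attain $H_{\rm rand}$, and write $h_k=h_k(v)$.

Suppose first that $K\le(1+\epsilon)d$. The allocation $n_0=1/v$, $n_k=h_k$ is sufficient by (2). Its size is at most $(1+\epsilon)H_{\rm rand}$ by Lemma 1(b).

Now let $K>(1+\epsilon)d$. A standard Gaussian $d\times K$ matrix has smallest singular value at least $\sqrt K-\sqrt d-t$, except with probability $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Since $\log K=o(d)$, its columns w.h.p. all have squared norm at most $2d$. Normalizing the columns shows that, w.h.p.,

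$$\frac dK\sum_kx_kx_k^\top\succeq bI,\qquad b=\tfrac18\big(1-(1+\epsilon)^{-1/2}\big)^2.\tag{9}$$

Let $n$ be the allocation (5). Then $|n|=G(h)\le4d$ and $c\le G(h)/(2m_*)\le4$. Put $\lambda=\epsilon b$. Lemma 1(c) gives $n_k+s(n,\lambda)\ge h_k$. By Theorem 1 with $\eta=\lambda$ and $M=1/\lambda$, all but $\epsilon d$ arms satisfy $\|x_k\|^{-2}_{(A_n^\lambda)^{-1}}\ge h_k-\lambda$.

For a unit vector $x$, the quantity $\|x\|^{-2}_{A^{-1}}=\min\{u^\top Au:u^\top x=1\}$ grows by at least $\lambda$ when $\lambda I$ is added to $A$. The same arms therefore satisfy

$$\|x_k\|^2_{(A_n^{2\lambda})^{-1}}\le1/h_k.\tag{10}$$

Call an arm $k\ge1$ *special* if (10) fails or if $h_k>1/\epsilon$. Lemma 1(b) gives $\sum_{k=1}^dh_k\le6d$, so there are at most $7\epsilon d$ special arms. Form $n'$ from $n$ by adding:

- $2\epsilon d/K$ to every arm, so that $A_{n'}\succeq A_n^{2\lambda}$ by (9);
- $1/v+\epsilon d$ to arm $0$;
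- $c$ to every special arm, so that $n_k'\ge h_k$.

For a special arm, (2) gives $\|y_k\|_{A_{n'}^{-1}}\le\Delta_k$. For any other arm, $\Delta_k\ge h_k^{-1/2}\ge\sqrt\epsilon$. Hence, once $d\ge\epsilon^{-4}$,

$$\|y_k\|_{A_{n'}^{-1}}\le h_k^{-1/2}+(\epsilon d)^{-1/2}\le(1+\epsilon)\Delta_k.$$

The allocation $(1+\epsilon)^2n'$ is thus sufficient, and its size is $H_{\rm rand}+O(\epsilon d)$.

### D.2 Lower Bound

Here $h_k=\Delta_k^{-2}$. We construct vectors for Lemma 2(a), treating the few arms with very small gaps separately from the rest. Let $\zeta\in(0,\epsilon)$ be sufficiently small in terms of $\epsilon$.

**Step 1: separating the scales.** Every arm with $h_k>1$ has index at most $d$, so these values sum to at most $d$. Hence, for some $L=\zeta^{-j}$ with $0\le j<\lceil1/\epsilon\rceil$, the values $h_k\in(L,L/\zeta]$ sum to at most $\epsilon d$. Put $\eta=4\zeta/L\le4\zeta$.

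The *head* is $\{k:h_k>L/\zeta\}=\{1,\dots,m_0\}$, where $m_0\le\eta d/4$. The *tail* is $T=\{k\ge1:h_k\le L\}$. Let $h_T$ be $h$ with the entries outside $T$ set to zero.

Take $v$ to be the smaller of $1/(\epsilon d)$ and the minimizer for $H_{\rm MAB}(m_0)$, or $v=1/(\epsilon d)$ if $m_0=0$. For large $d$, this $v$ is admissible and $h_k(v)\le(1+\epsilon)h_k$ outside the head. Subadditivity of $G$ gives

$$H_{\rm rand}\le H_{\rm MAB}(m_0)+G(h_T)+O(\epsilon d).\tag{11}$$

**Step 2: the head.** Apply the Gram–Schmidt process to $x_0,\dots,x_{m_0}$, obtaining $q_0=x_0,q_1,\dots,q_{m_0}$. Let $P$ project onto their span. With $\alpha$ from Lemma 2(b), put

$$u_k=q_k-\alpha_kx_0\qquad(1\le k\le m_0).$$

Then

$$u_k^\top y_k=q_k^\top x_k+\alpha_k(1-x_0^\top x_k)\ge(1-\sqrt{8\eta})(1+\alpha_k)\,q_k^\top x_k.$$

Lemma 3(a) gives $\sum_{k=1}^m(q_k^\top x_k)^2\ge(1-8\eta)m$ for every $m\le m_0$. The weights $h_k(1+\alpha_k)^2$ are nonincreasing, so summation by parts yields

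$$\sum_{k=1}^{m_0}h_k(u_k^\top y_k)^2\ge(1-\epsilon)H_{\rm MAB}(m_0).\tag{12}$$

If the head is nonempty, its load on a feature $x$ is $\|Px\|^2-2(x_0^\top x)\sum_k\alpha_kq_k^\top x$. The second term vanishes for $x=x_0$ and is otherwise at most $2\sqrt{8\eta}$ in absolute value. In all cases,

$$\sum_{k=1}^{m_0}(u_k^\top x_j)^2\le\|Px_j\|^2+2\sqrt{8\eta}.\tag{13}$$

**Step 3: an auxiliary allocation for the tail.** Take a maximizer for $G(h_T)$ supported on $T$, multiply it by $1-\epsilon$, and extend it by zeros to a vector $a$ indexed by all $K$ arms. By concavity,

$$\sum_{k\in T}h_k(2a_k-a_k^2)\ge(1-\epsilon)G(h_T).\tag{14}$$

Put $m=\sum_ka_k\le(1-\epsilon)m_*$, and define

$$N_k=\frac1{1-a_k},\quad s=1-\frac mK,\quad n_k=N_k-s,\quad\mu_k=N_k^2-1,\quad\lambda=\frac sd\Big(d-2m+\frac{m^2}K\Big).$$

We have $1\le N_k\le1/\epsilon$ and $\epsilon\le s\le1$. Moreover,

$$d-2m+m^2/K=(m_*-m)\big(2-(m_*+m)/K\big)\ge\epsilon^2d/2.$$

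Together with $N_k-1\le a_k/\epsilon$, these give

$$\epsilon^3/2\le\lambda\le1,\qquad|n|\le2d/\epsilon,\qquad\mu_k\le2n_k/\epsilon,\qquad|\mu|\le2d/\epsilon^2.$$

Since $\sum_k1/N_k=Ks$, we have $\sum_kn_k/N_k=K(1-s^2)=2m-m^2/K$. Therefore $s(n,\lambda)=s$.

Now put $\omega=\epsilon^5/4$. Then $n-\omega\mu$ is an allocation and $\omega|\mu|\le\lambda d$. Using $1/(1-z)\ge1+z$,

$$\begin{aligned}\Gamma_{n-\omega\mu,\lambda}(s-\omega)&=\sum_k\frac{n_k-\omega\mu_k}{N_k(1-\omega N_k)}+\frac{\lambda d}{s-\omega}\\&\ge\sum_k\Big[\frac{n_k}{N_k}+\omega\Big(\frac1{N_k}-s\Big)-\omega^2\mu_k\Big]+\frac{\lambda d}s+\omega\lambda d\ \ge\ d.\end{aligned}$$

Hence $s(n-\omega\mu,\lambda)\ge s-\omega$.

Apply Theorem 1 to both allocations, with $M=2/\epsilon^3$ and accuracy $\eta/4$. Write $A=A_n^\lambda$. All but $\eta d/2$ arms $j$ satisfy

$$x_j^\top A^{-1}x_j\ge\frac1{N_j}-\eta,\qquad x_j^\top(A-\omega A_\mu)^{-1}x_j\le\frac1{N_j(1-\omega N_j)}+\eta.\tag{15}$$

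Let $Q=A^{-1}A_\mu A^{-1}$. Since $(A-\omega A_\mu)^{-1}\succeq A^{-1}+\omega Q$, these arms satisfy

$$x_j^\top Qx_j\le\frac1{1-\omega N_j}+\frac{2\eta}\omega\le1+\epsilon.\tag{16}$$

Also $A_\mu\preceq(2/\epsilon)A$, so $\|Q\|\le4/\epsilon^4$.

**Step 4: removing the exceptional arms.** Let $E$ consist of arm $0$, the head, and the arms that violate (15). Then $|E|\le\eta d$ for large $d$. Take $E'$ and $\Pi$ from Lemma 3(b), and put

$$u_k=\sqrt{\mu_k}\,(I-\Pi)A^{-1}x_k\qquad(k\in T\setminus E').$$

Set all the remaining $u_k$ to zero.

The load of the tail on arm $j$ is at most $x_j^\top(I-\Pi)Q(I-\Pi)x_j$. For $j\in E'$ this is zero, so the total load is at most $1+2\sqrt{8\eta}$ by (13). For $j\notin E'$ we have $\|Px_j\|\le\|\Pi x_j\|\le4\sqrt\eta$. By (13) and (16), the total load is then at most

$$16\eta+2\sqrt{8\eta}+\big(\sqrt{1+\epsilon}+8\sqrt\eta/\epsilon^2\big)^2.$$

For small $\zeta$ we may therefore take $\Lambda=1+2\epsilon$.

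Finally, $(I-\Pi)x_0=0$. For $k\in T\setminus E'$, (15) gives

$$u_k^\top y_k\ge\sqrt{\mu_k}\Big(\frac1{N_k}-\eta-\frac{4\sqrt\eta}\lambda\Big)\ge(1-\epsilon)\frac{\sqrt{\mu_k}}{N_k}=(1-\epsilon)\sqrt{2a_k-a_k^2}.$$

The arms in $T\cap E'$ contribute at most $2\eta dL=8\zeta d$ to the left side of (14). Lemma 2(a), together with (12) and (14), now yields

$$(1+2\epsilon)H^*\ge(1-\epsilon)H_{\rm MAB}(m_0)+(1-\epsilon)^3G(h_T)-8\zeta d.$$

By (11), $H^*\ge H_{\rm rand}-O(\epsilon d)$. ∎

## E Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* If $h$ is the indicator of $m$ arms, the maximum in (6) is attained at $a_k=\min(1,m_*/m)$ on these arms, and it equals $g(m)$. In our instance, the arms $k>m$ contribute $O(1)$ to $G(h(v))$ as $\Delta\to0$, uniformly in $v$. Hence

$$\Delta^2H_{\rm rand}\to\min_{0<w<1}\Big\{\frac1w+\frac{g(m)}{1-w}\Big\}=\big(1+\sqrt{g(m)}\big)^2.$$

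In the same way, $\Delta^2H_{\rm top}\to(1+\sqrt m)^2$. By Theorem 2, this bounds $\limsup\Delta^2H_{\rm tight}$.

For the lower bound, take tight allocations $n^\Delta$ such that $\Delta^2n^\Delta\to\bar n$ along a sequence $\Delta\to0$. Then $y_ky_k^\top\preceq A_{\bar n}$ for $1\le k\le m$. Let $V$ be the span of the features in the support of $\bar n$. By (2), the $A_{n^\Delta}^{-1}$-norm of every vector in $V$ tends to zero.

Suppose that $\bar n_j>0$ for some $j>m$. By tightness, the norm of $y_j$ equals $\Delta_j$, which stays away from zero. Hence $x_0\notin V$. Since $y_1\in V$, also $x_1\notin V$. Thus $x_1-x_0$ lies in the span of at most $d-1$ other features, an event of probability zero.

So $\bar n$ is supported on the linearly independent features $x_0,\dots,x_m$. The constraints then read $1/\bar n_0+1/\bar n_k\le1$, which forces $|\bar n|\ge(1+\sqrt m)^2$. ∎

*Proof of Corollary 1.* Lemma 1(b) gives $H_{\rm rand}\ge\kappa H_{\rm top}$, so part 1 follows from Theorems 2 and 4. It implies the upper bound in part 2. The matching lower bound follows from Theorem 4 and Proposition 1 with $m=d-1$, because $g(d-1)=\kappa d+O(1)$. For part 3, part 1 and (4) give $\sum_{k=1}^d\Delta_k^{-2}\le2H^*$ for large $d$, and Theorem 3 applies. ∎
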